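# Coincidence of Henig efficient and globally proper efficient solutions of vector set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality conditions of Gong, Dong and Wang for Henig efficient and globally proper efficient solutions differ only in the set from which one multiplier is taken. We determine when the two kinds of solutions coincide, for a closed convex pointed cone with a base in a Banach space. For a base fixed in advance, bounded or not, they coincide in all convex problems if and only if the cone has a weakly compact base, and in all problems if and only if it has a compact base. The proof yields a version of James's theorem with an arbitrarily prescribed rate. We also let the base be a hyperplane section that depends on the solution. For the positive cone of a Banach lattice, the solutions then coincide in all problems exactly when the lattice is atomic. For the positive cone of a $C^*$-algebra, they do so exactly when the finite-dimensional ideals have zero common annihilator.

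*Keywords:* Set-valued vector optimization; Proper efficiency; Base of a cone; James's theorem; Banach lattice

## 1. Introduction

Henig [1] defined proper efficiency by enlarging the ordering cone $C$. In infinite dimensions his idea takes two forms. A globally proper efficient solution is efficient for some pointed convex cone whose interior contains the nonzero elements of $C$. A Henig efficient solution in the sense of Borwein and Zhuang [2] uses only the cones obtained by thickening a base $B$ of $C$. Relations among notions of proper efficiency were studied by Guerraggio et al. [3], Zheng [4], and García-Castaño et al. [5].

Gong et al. [6] developed parallel optimality conditions for the two notions in terms of epiderivatives. For convex problems with a constraint qualification, their Corollaries 3.1 and 3.3 characterize both by the same inequality. The multiplier of a globally proper efficient solution lies in the set $C^\sharp$ of strictly positive functionals. That of a Henig efficient solution lies in the subset $C^\Delta(B)$ of functionals with positive infimum on $B$. This raises a question: *for which cones can the base be chosen so that the two theories describe the same solutions?*

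Two special cases are understood. If the base is any convex generating set whose closure misses the origin, and may change with the solution, then the notions agree (see Qiu [7]). If $B$ is bounded, then $C^\Delta(B)$ is the interior of the dual cone $C^*$. By James's theorem [8], the equality $C^\sharp=\operatorname{int}C^*$ forces a weakly compact base (see Casini and Miglierina [9] and Casini et al. [10, Proposition 4.4]).

The latter argument does not cover unbounded bases. Every strictly positive functional lies in $C^\Delta(B)$ for some $B$, so the functional supplied by James's theorem need not give a contradiction. We need a functional that fails to attain its supremum but approaches it at a prescribed rate. Earlier refinements of James's theorem concern the position of maximizers in the bidual [11], smaller families of test functionals [12,13], or the topology of the set of norm-attaining functionals [14]. We obtain the rate by applying the theorem of Cascales et al. [11] to a varying section of the cone and then using Baire's theorem.

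Let $C$ be a closed convex pointed cone with a base in a Banach space. We prove that a fixed base serves all convex problems exactly when $C$ has a weakly compact base, and serves all problems exactly when $C$ has a compact base. In both statements sufficiency is routine, and the contribution is necessity.

We then allow the base to change with the solution, but only among the hyperplane sections of $C$. This is always enough for convex problems. For nonconvex problems we give a dual criterion, and we determine the cones satisfying it in three classes: positive cones of Banach lattices, positive cones of $C^*$-algebras, and cones with a weakly compact base.

Section 2 fixes the notation and translates both notions into statements about functionals. Section 3 contains the characterizations.

## 2. Preliminaries and definitions

In what follows, $Y$ is a real Banach space with origin $\theta$ and closed unit ball $U$, and $C\ne\{\theta\}$ is a closed convex pointed cone in $Y$. Put

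$$C^*=\{f\in Y^*: f\geqslant0\text{ on }C\},\qquad C^\sharp=\{f\in Y^*: f>0\text{ on }C\setminus\{\theta\}\}.$$

Topological terms refer to the norm unless another topology is named. We regard $Y$ as a subspace of $Y^{**}$ and write $\overline L^{*}$ for the weak* closure in $Y^{**}$ of a set $L\subset Y$. We also write $\operatorname{cone}(L)=\bigcup_{\lambda\geqslant0}\lambda L$.

As in [2,6], a *base* of $C$ is a convex set $B$ with $\operatorname{cone}(B)=C$ and $\delta:=\inf_{b\in B}\|b\|>0$. We always assume that $C$ has a base, or equivalently that $C^\sharp\neq\emptyset$. The bases

$$B_f=\{c\in C: f(c)=1\},\qquad f\in C^\sharp,$$

will be called *flat*. For a base $B$ and $0<\varepsilon<\delta$, put

$$C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U),\qquad C^\Delta(B)=\{f\in C^*:\inf f(B)>0\}.$$

Let $X,Z$ be real normed spaces and let $D\subset Z$ be a closed convex pointed cone. Let $F:X\to2^Y$ and $G:X\to2^Z$, with $\operatorname{dom}F=S$. The problem (SVOP) is

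$$\min F(x)\quad\text{s.t.}\quad x\in S,\ \ G(x)\cap-D\ne\emptyset .$$

Its feasible set is denoted by $A$. A *pair* is a couple $(x_0,y_0)$ with $x_0\in A$ and $y_0\in F(x_0)$. We call the problem *convex* if $S$ is convex, $F$ is $C$-convex and $G$ is $D$-convex on $S$, that is, their epigraphs over $S$ are convex. In that case $F(A)+C$ is convex. In statements about all problems, $Y$ and $C$ are fixed and the other data vary.

**Definition 2.1** (see [2,6]). A pair $(x_0,y_0)$ is *Henig efficient with respect to $B$* if $(F(A)-y_0)\cap-\operatorname{int}C_\varepsilon(B)=\emptyset$ for some $\varepsilon\in(0,\delta)$.

**Definition 2.2** (see [1,6]). A pair $(x_0,y_0)$ is *globally proper efficient* if $(F(A)-y_0)\cap-H=\{\theta\}$ for some pointed convex cone $H$ with $C\setminus\{\theta\}\subset\operatorname{int}H$.

**Remark 2.1.** The following facts are standard.

(a) We have $f\in\operatorname{int}C^*$ if and only if $f\geqslant\alpha\|\cdot\|$ on $C$ for some $\alpha>0$. In this case $B_f$ is bounded. For every base $B$,

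$$\operatorname{int}C^*\subset C^\Delta(B)\subset C^\sharp .$$

(b) Suppose that $C$ has a weakly compact base $B_0$. Each $f\in C^\sharp$ has a minimum $\alpha>0$ on $B_0$. Hence $C^\sharp=\operatorname{int}C^*$, and $B_f\subset[0,1/\alpha]B_0$ is weakly compact.

(c) The cone $C_\varepsilon(B)$ is convex and pointed, and its interior contains $C\setminus\{\theta\}$. Taking $H=\operatorname{int}C_\varepsilon(B)\cup\{\theta\}$ shows that Henig efficient pairs are globally proper efficient.

**Definition 2.3.** For a nonempty bounded set $K\subset Y^*$, let $\varphi_K(y)=\inf_{f\in K}f(y)$. We call $K$ *admissible* if $\varphi_K(c)>0$ for every $c\in C\setminus\{\theta\}$.

The function $\varphi_K$ is Lipschitz, concave and positively homogeneous. With an admissible $K$ we associate the test problem

$$\min x\quad\text{s.t.}\quad x\in Y,\ \ \varphi_K(-x)\leqslant0. \tag{$\mathrm P_K$}$$

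This is an instance of (SVOP) with $Z=\mathbb R$ and $D=\mathbb R_+$. For $K=\{g\}$ it is a linear problem with the single constraint $g(x)\geqslant0$.

**Proposition 2.1.** *A pair $(x_0,y_0)$ is globally proper efficient if and only if there is an admissible set $K$ such that*

$$\varphi_K(y_0-y)\leqslant0\quad\text{for all }y\in F(A). \tag{1}$$

*If the problem is convex, $K$ can be taken to be a singleton.*

**Proof.** If (1) holds, then $H=\{y:\varphi_K(y)>0\}\cup\{\theta\}$ satisfies Definition 2.2.

Conversely, let $H$ satisfy Definition 2.2, and put $K=\{f\in H^*:\|f\|=1\}$. As $H$ is pointed, $\theta\notin\operatorname{int}H$. Thus $y_0-y\notin\operatorname{int}H$ for each $y\in F(A)$, and separation gives $f\in K$ with $f(y_0-y)\leqslant0$. So $K\neq\emptyset$ and (1) holds. If $c\in C\setminus\{\theta\}$, then $c+rU\subset H$ for some $r>0$, whence $\varphi_K(c)\geqslant r$.

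In the convex case, the convex set $y_0-F(A)-C$ misses $\operatorname{int}H$, because $\operatorname{int}H+C\subset\operatorname{int}H$. Separation gives a functional $g$ that is nonpositive on this set and positive on $\operatorname{int}H$. Take $K=\{g\}$. $\square$

In particular, $(\theta,\theta)$ is a globally proper efficient pair of $(\mathrm P_K)$.

**Proposition 2.2.** *Let $B$ be a base and let $K$ be admissible.*

(i) *A pair $(x_0,y_0)$ is Henig efficient with respect to $B$ if and only if $M=\operatorname{cone}(y_0-F(A))$ has positive distance from $B$.*

(ii) *If $\inf\varphi_K(B)>0$, then every pair satisfying* (1) *is Henig efficient with respect to $B$.*

(iii) *If $(\theta,\theta)$ is a Henig efficient pair of $(\mathrm P_K)$ with respect to $B$, then $\inf\varphi_K(B)>0$.*

**Proof.** (i) If Definition 2.1 holds with $\varepsilon$, then $M$ misses $\operatorname{int}C_\varepsilon(B)$, which contains $B+\varepsilon\operatorname{int}U$. So $\operatorname{dist}(M,B)\geqslant\varepsilon$. Conversely, let $0<\varepsilon<\operatorname{dist}(M,B)$. Then $\varepsilon<\delta$ and $M\cap C_\varepsilon(B)=\{\theta\}$, while $\theta\notin\operatorname{int}C_\varepsilon(B)$.

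(ii) The Lipschitz function $\varphi_K$ is nonpositive on $M$, so (i) applies.

(iii) Here $M=\{y:\varphi_K(y)\leqslant0\}$. Choose $e\in C$ with $\varphi_K(e)=1$. For $b\in B$ and $f\in K$ we have $f(b-f(b)e)\leqslant0$, so $b-f(b)e\in M$. Hence $f(b)\|e\|\geqslant\operatorname{dist}(M,B)>0$. $\square$

Applying (ii) to the base $\{c\in C:\varphi_K(c)\geqslant1\}$ recovers the known fact that a globally proper efficient pair is Henig efficient with respect to some base. That base depends on the pair and is not flat.

Besides James's theorem, we use two results from Banach space theory. Phelps [15, Theorem 1] proved that the weak* support points of a weak* closed convex subset of $Y^*$ are norm dense in its boundary. For the set $C^*$, this reads as follows.

**Lemma 2.1** (see [15]). *If $f_0\in C^*\setminus\operatorname{int}C^*$ and $\rho>0$, there are $f_1\in C^*$ and $c\in C\setminus\{\theta\}$ with $\|f_1-f_0\|<\rho$ and $f_1(c)=0$.*

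**Lemma 2.2** (see [11, Theorem 1.1]). *Let $L\subset Y$ be closed, bounded and convex, and let $r>0$. Suppose that some point of $\overline L^{*}$ has distance greater than $2r$ from $L$. Then there is $h\in Y^*$ such that every $w\in\overline L^{*}$ with $w(h)=\sup h(L)$ satisfies $\operatorname{dist}(w,Y)>r$.*

## 3. Bases of the ordering cone and proper efficiency

We begin with a base that is fixed in advance. Denote

$$N=C^\sharp\setminus\operatorname{int}C^* .$$

The next lemma is the main step. What matters is that $c$ is chosen before $\eta$.

**Lemma 3.1.** *Let $f_0\in N$ and $\varepsilon>0$. There is $c\in C\setminus\{\theta\}$ such that, for every $\eta>0$, some $f\in N$ satisfies*

$$\|f-f_0\|<\varepsilon\quad\text{and}\quad f(c)<\eta .$$

**Proof.** If $\operatorname{int}C^*=\emptyset$, then $N=C^\sharp$. Take $f_1$ and $c$ from Lemma 2.1 with $\rho=\varepsilon$, and let $f=f_1+tf_0$ for a sufficiently small $t>0$.

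Suppose now that $\operatorname{int}C^*\ne\emptyset$. Fix $p\in Y^*$ with $p\geqslant\|\cdot\|$ on $C$, so that $B_p\subset U$. Since $f_0\notin\operatorname{int}C^*$, we have $\inf f_0(B_p)=0$. By weak* compactness there is $\zeta\in\overline{B_p}^{*}$ with $\zeta(f_0)=0$. The set $B_p$ is weakly closed and $f_0$ is positive on it, so $\zeta\notin Y$. Hence

$$d:=\operatorname{dist}(\zeta,Y)>0 .$$

Choose $\rho>0$ with $2\rho+4\rho/d<\varepsilon$, and take $f_1$ and $c$ from Lemma 2.1.

Given $\eta>0$, choose $t>0$ with $t\|p\|<\rho$ and $2tp(c)<\eta$, and put $g=f_1+tp$. Then

$$g\in\operatorname{int}C^*,\qquad\|g-f_0\|<2\rho,\qquad 0<2g(c)<\eta . \tag{2}$$

Since $\zeta(f_1)\geqslant0$, $\zeta(p)=1$ and $\|\zeta\|\leqslant1$, we also have

$$t\leqslant\zeta(g)=\zeta(g-f_0)<2\rho .$$

If a net $(c_\alpha)$ in $B_p$ converges weak* to $\zeta$, then the net $(c_\alpha/g(c_\alpha))$ in $B_g$ converges weak* to $\zeta'=\zeta/\zeta(g)$. Thus, with $r=d/(4\rho)$,

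$$\zeta'\in\overline{B_g}^{*},\qquad\operatorname{dist}(\zeta',Y)=\frac d{\zeta(g)}>2r. \tag{3}$$

Let $L$ be the closed convex hull of the bounded set

$$B_g\cup\{-c/g(c)\}\cup rU .$$

By (3), Lemma 2.2 applies to $L$. Let $h$ be the resulting functional, and put

$$\sigma=\sup h(L)=\max\Big\{\sup h(B_g),\ -\frac{h(c)}{g(c)},\ r\|h\|\Big\}.$$

No point of $\overline L^*$ within distance $r$ of $Y$ gives $h$ the value $\sigma$. The second number in the maximum is attained at a point of $L$. The third is attained on the ball $r\overline U^{*}\subset\overline L^{*}$. Both are therefore smaller than $\sigma$. It follows that

$$\sigma=\sup h(B_g),\qquad h<\sigma\ \text{ on }B_g,\qquad r\|h\|<\sigma,\qquad -h(c)<\sigma g(c). \tag{4}$$

Put $f=g-h/\sigma$. By (4), $f$ is positive on $B_g$ and has infimum zero there. So $f\in C^\sharp\setminus C^\Delta(B_g)\subset N$. Finally, (2) and (4) give

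$$\|f-f_0\|<2\rho+\frac1r=2\rho+\frac{4\rho}d<\varepsilon,\qquad f(c)<2g(c)<\eta .\qquad\square$$

In the following theorem, $B$ need not be convex, closed or bounded.

**Theorem 3.1.** *Let $B\subset C\setminus\{\theta\}$ satisfy $\operatorname{cone}(B)=C$. If $\inf f(B)>0$ for every $f\in C^\sharp$, then $C$ has a weakly compact base.*

**Proof.** For each positive integer $n$, the set

$$O_n=\{f\in Y^*:\inf f(B\cap nU)>0\}$$

is open, where $\inf\emptyset=+\infty$. A functional in all the $O_n$ is positive on $B$, so it lies in $C^\sharp$. The hypothesis gives the reverse inclusion. Thus $C^\sharp=\bigcap_nO_n$. Consequently $N$ is a $G_\delta$ subset of $Y^*$, and so it is a Baire space.

Assume that $N\ne\emptyset$. By hypothesis, $N$ is the union of the relatively closed sets

$$N_k=\{f\in N: f(b)\geqslant1/k\text{ for all }b\in B\},\qquad k=1,2,\dots$$

Hence there are $k$, $f_0\in N$ and $\varepsilon>0$ such that $N_k$ contains every $f\in N$ with $\|f-f_0\|<\varepsilon$. Take $c$ from Lemma 3.1, and $\lambda>0$ with $\lambda c\in B$. For $\eta=1/(k\lambda)$, the lemma gives $f\in N$ with $\|f-f_0\|<\varepsilon$ and $f(\lambda c)<1/k$. This is a contradiction. Therefore $C^\sharp=\operatorname{int}C^*$.

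The last step is the known one (see [9,10]). Fix $p\in C^\sharp$, so that $B_p$ is closed, convex and bounded. For $h\in Y^*$, the functional $(\sup h(B_p))\,p-h$ belongs to $C^*$ and has infimum zero on $B_p$. It is therefore not in $\operatorname{int}C^*=C^\sharp$, and it vanishes somewhere on $B_p$. Thus every $h$ attains its supremum on $B_p$. By James's theorem [8], $B_p$ is weakly compact. $\square$

Theorem 3.1 gives the following sharpening of James's theorem. The classical statement is the case of a constant $\psi$.

**Corollary 3.1.** *Let $W$ be a closed bounded convex subset of a real Banach space $E$ that is not weakly compact. For every function $\psi:W\to(0,\infty)$ there is $h\in E^*$ that does not attain its supremum on $W$ and satisfies*

$$\inf_{x\in W}\frac{\sup h(W)-h(x)}{\psi(x)}=0 .$$

**Proof.** Replacing $\psi$ by $\min\{\psi,1\}$, we may assume that $\psi\leqslant1$. Let

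$$Y=E\times\mathbb R,\qquad C=\operatorname{cone}(W\times\{1\}),\qquad B=\{(x,1)/\psi(x):x\in W\}.$$

The cone $C$ is closed, convex and pointed, and has the flat base $W\times\{1\}$. By Remark 2.1(b), it has no weakly compact base. Theorem 3.1 gives a functional $(x,s)\mapsto\alpha s-h(x)$ such that $h<\alpha$ on $W$ and $\inf_W(\alpha-h)/\psi=0$. Since $\psi\leqslant1$, it follows that $\alpha=\sup h(W)$. $\square$

We can now answer the question for convex problems.

**Theorem 3.2.** *For any base $B$ of $C$, the following are equivalent.*

(i) *In every convex problem, each globally proper efficient pair is Henig efficient with respect to $B$.*

(ii) *For every $g\in C^\sharp$, the linear problem $(\mathrm P_{\{g\}})$ has at least one Henig efficient pair with respect to $B$.*

(iii) *$C^\Delta(B)=C^\sharp$.*

(iv) *$C$ has a weakly compact base.*

**Proof.** Applying (i) to the pair $(\theta,\theta)$ gives (ii).

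Assume (ii), and let $(x_0,x_0)$ be Henig efficient for $(\mathrm P_{\{g\}})$. Here $A=\{x:g(x)\geqslant0\}$, so $A\subset A-x_0$. Hence $(\theta,\theta)$ is also Henig efficient. Proposition 2.2(iii) gives $g\in C^\Delta(B)$, which proves (iii).

Theorem 3.1 shows that (iii) implies (iv).

Assume (iv). By Proposition 2.1, a globally proper efficient pair of a convex problem satisfies (1) with $K=\{g\}$ for some $g\in C^\sharp$. By Remark 2.1, $g\in C^\Delta(B)$. Now Proposition 2.2(ii) gives (i). $\square$

To state the consequence for optimality conditions, consider the convex problems with $\operatorname{int}D\neq\emptyset$ that satisfy assumption (C) of [6]: every nonzero $u\in D^*$ is negative at some point of $G(A)$. By [6, Corollary 3.3], a pair $(x_0,y_0)$ of such a problem is globally proper efficient exactly when there are $z_0\in G(x_0)\cap-D$, $f\in C^\sharp$ and $u\in D^*$ with

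$$u(z_0)=0,\qquad f(y)+u(z)\geqslant0\quad\text{for all }(x,y,z)\in\operatorname{graph}D(F,G)(x_0,y_0,z_0). \tag{5}$$

The graph of this epiderivative is the contingent cone to the epigraph of $(F,G)$ at $(x_0,y_0,z_0)$. The problems $(\mathrm P_{\{g\}})$ belong to this class, so Theorem 3.2 yields the next result.

**Corollary 3.2.** *Let $B$ be a base of $C$. The rule* (5) *with $f\in C^\sharp$ characterizes the Henig efficient pairs with respect to $B$ throughout the above class if and only if $C$ has a weakly compact base.*

**Remark 3.1.** (a) Finitely many bases do no better than one. Given $B_1,\dots,B_k$, choose on each ray of $C$ one point from each $B_i$, and keep the one farthest from $\theta$. If $C$ has no weakly compact base, Theorem 3.1 applied to the resulting set gives $g\in C^\sharp\setminus\bigcup_iC^\Delta(B_i)$.

(b) Completeness of $Y$ cannot be omitted. James [16] constructed an incomplete normed space $E$ on which every continuous functional attains its norm. The cone $\{(x,s)\in E\times\mathbb R:\|x\|\leqslant s\}$ then satisfies $C^\sharp=\operatorname{int}C^*$, but has no weakly compact base.

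For nonconvex problems we need one more lemma. Its proof begins with the usual argument for the Gelfand–Phillips property of weakly compactly generated spaces.

**Lemma 3.2.** *Let $p\in C^\sharp$, and suppose that $B_p$ is weakly compact but not compact. Then there is a sequence $(c_n)$ in $B_p$ such that, for any numbers $\varepsilon_n\in(0,1]$, some admissible set $K$ satisfies $\varphi_K(c_n)\leqslant\varepsilon_n$ for all $n$.*

**Proof.** The set $B_p$ is bounded but not totally bounded. So there are $\gamma>0$ and $b_n\in B_p$ with

$$\operatorname{dist}(b_n,\operatorname{span}\{b_1,\dots,b_{n-1}\})>\gamma .$$

Choose $v_n\in Y^*$ of norm one with $v_n(b_n)>\gamma$ and $v_n(b_m)=0$ for $m<n$.

The restrictions to $B_p$ of the functionals of norm at most one form a pointwise compact set of continuous functions on the compact space $(B_p,\text{weak})$. Such a set is pointwise sequentially compact [17]. After passing to a subsequence, $v_n\to v$ pointwise on $B_p$ for some $v\in Y^*$. Clearly $v(b_m)=0$ for all $m$.

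The functional $v_n-v$ attains its maximum $\sigma_n>\gamma$ on $B_p$ at some point $c_n$. Put $h_n=p-(v_n-v)/\sigma_n$. This is a bounded sequence in $C^*$, with $h_n(c_n)=0$ and $h_n\to p$ pointwise on $C$. Let $K=\{h_n+\varepsilon_np:n\geqslant1\}$. At each $c\in C\setminus\{\theta\}$, the values of these functionals are positive and have lower limit at least $p(c)$. So $K$ is admissible, and $\varphi_K(c_n)\leqslant\varepsilon_n$. $\square$

**Theorem 3.3.** *For any base $B$ of $C$, the following are equivalent.*

(i) *In every problem* (SVOP), *each globally proper efficient pair is Henig efficient with respect to $B$.*

(ii) *$C$ has a compact base.*

**Proof.** Assume (ii), and let $K$ be admissible. The function $\varphi_K$ has a positive minimum on a compact base. Hence $\varphi_K\geqslant\alpha\|\cdot\|$ on $C$ for some $\alpha>0$, and $\inf\varphi_K(B)\geqslant\alpha\delta$. Propositions 2.1 and 2.2(ii) give (i).

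Assume (i), and fix $p\in C^\sharp$. By Theorem 3.2 and Remark 2.1(b), $B_p$ is weakly compact. Suppose that it is not compact, and take $(c_n)$ from Lemma 3.2. Choose $\lambda_n>0$ with $\lambda_nc_n\in B$, and then $\varepsilon_n\in(0,1]$ with $\lambda_n\varepsilon_n\to0$. The resulting admissible set has $\inf\varphi_K(B)=0$. By Proposition 2.2(iii), the pair $(\theta,\theta)$ of $(\mathrm P_K)$ contradicts (i). $\square$

Next we let the base depend on the pair, but require it to be flat. We say that $C$ has *property* (FB) if, in every problem (SVOP), each globally proper efficient pair is Henig efficient with respect to some flat base. In a convex problem such a base always exists: take $B_g$, where $K=\{g\}$ is given by Proposition 2.1.

**Proposition 3.1.** *The cone $C$ has property* (FB) *if and only if, for every admissible $K$, there is $g\in C^\sharp$ with $g\leqslant\varphi_K$ on $C$.*

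**Proof.** For $g\in C^\sharp$, the inequality $\inf\varphi_K(B_g)>0$ means that $tg\leqslant\varphi_K$ on $C$ for some $t>0$. The assertion now follows from Propositions 2.1 and 2.2. $\square$

**Corollary 3.3.** *If $C$ has a weakly compact base, then $C$ has property* (FB) *if and only if it has a compact base.*

**Proof.** Sufficiency follows from Theorem 3.3. If there is no compact base, fix $p\in C^\sharp$ and apply Lemma 3.2 with $\varepsilon_n=1/n$. Then $\inf\varphi_K(B_p)=0$, whereas every $g\in C^\sharp$ has a positive minimum on $B_p$. By Proposition 3.1, (FB) fails. $\square$

For lattice cones the answer depends on the order structure. An *atom* of a Banach lattice is an element $a>\theta$ such that every element of $[\theta,a]$ is a multiple of $a$. The lattice is *atomic* if every nonzero positive element dominates an atom. We refer to [18] for the standard facts used below.

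**Theorem 3.4.** *Let $Y$ be a Banach lattice whose positive cone $C$ has a base. Then $C$ has property* (FB) *if and only if $Y$ is atomic.*

**Proof.** Suppose that $Y$ is atomic, and let $(a_i)$ be its atoms of norm one. They are pairwise disjoint, and the band projection onto $\mathbb Ra_i$ has the form $y\mapsto a_i^*(y)a_i$ with $a_i^*\in C^*$. For $c\in C$ and a finite set $J$ of indices, $\sum_{i\in J}a_i^*(c)a_i\leqslant c$. Therefore, if $K$ is admissible,

$$g(c):=\sum_i\varphi_K(a_i)\,a_i^*(c)\leqslant f(c)\quad\text{for all }f\in K,\ c\in C .$$

So $g$ extends to an element of $C^*$. It is strictly positive because every nonzero $c\in C$ dominates an atom. Proposition 3.1 gives (FB).

Conversely, suppose that $e\in C\setminus\{\theta\}$ dominates no atom. By Kakutani's theorem, the ideal generated by $e$ is lattice isomorphic to the space $\mathcal C(\Omega)$ of continuous functions on a compact Hausdorff space $\Omega$, with $e$ corresponding to $1$. The space $\Omega$ has no isolated point, since the indicator of such a point would be an atom below $e$. Fix $p\in C^\sharp$. On $\mathcal C(\Omega)$ it is represented by a Radon measure $\mu$ of full support.

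For $c\in C$, let $\hat c$ be the pointwise supremum on $\Omega$ of the functions $c\wedge ne$, $n\geqslant 1$. By monotone convergence, $\int\hat c\,d\mu\leqslant p(c)$. The map $c\mapsto\hat c$ is positively homogeneous. It is additive because

$$(c+c')\wedge ne\leqslant c\wedge ne+c'\wedge ne\leqslant(c+c')\wedge2ne .$$

Hence, for each Borel set $E\subset\Omega$, the formula

$$h_E(c)=p(c)-\int_E\hat c\,d\mu$$

defines a functional with $0\leqslant h_E\leqslant p$. On $\mathcal C(\Omega)$ it is represented by the restriction of $\mu$ to $\Omega\setminus E$.

We claim that $h_{\{\omega\}}\in C^\sharp$ for each $\omega\in\Omega$. Let $c\in C\setminus\{\theta\}$. If $c\wedge e=\theta$, then $\hat c=0$ and $h_{\{\omega\}}(c)=p(c)>0$. Otherwise $c\wedge e$ is positive on a nonempty open subset of $\Omega\setminus\{\omega\}$, because $\omega$ is not isolated. Then $h_{\{\omega\}}(c)\geqslant h_{\{\omega\}}(c\wedge e)>0$.

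We now use a version of the familiar typewriter sequence. Let $T$ be the countable set of points of positive $\mu$-measure. The measure $\mu$ is nonatomic on $\Omega\setminus T$. So, for each $k\geqslant1$, this set has a Borel partition $E_{k1},\dots,E_{kk}$ into sets of equal measure. Put

$$K=\{h_{\{\omega\}}:\omega\in T\}\cup\{h_{E_{kj}}+p/k:1\leqslant j\leqslant k\}.$$

This is a bounded subset of $C^\sharp$. Only finitely many of the sets $\{\omega\}$ and $E_{kj}$ have measure above any given positive number. By absolute continuity of the integral, for each $c\in C\setminus\{\theta\}$ all but finitely many $f\in K$ satisfy $f(c)\geqslant p(c)/2$. Thus $K$ is admissible.

Let $g\in C^*$ satisfy $g\leqslant\varphi_K$ on $C$, and let the Radon measure $\nu$ represent $g$ on $\mathcal C(\Omega)$. Comparing $\nu$ with the measures of the members of $K$, we obtain

$$\nu(\{\omega\})=0\quad(\omega\in T),\qquad\nu(E_{kj})\leqslant\mu(E_{kj})/k .$$

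Hence $g(e)=\nu(\Omega)\leqslant\mu(\Omega)/k$ for every $k$. So $g\notin C^\sharp$, and (FB) fails. $\square$

For the order of self-adjoint operators, an abundance of extreme rays is no longer enough. The role of atoms is taken by finite-dimensional two-sided ideals. Our reference for operator algebras is [19].

**Theorem 3.5.** *Let $\mathcal A$ be a $C^*$-algebra with a faithful state, let $Y$ be its self-adjoint part, and let $C$ be its positive cone. Then $C$ has property* (FB) *if and only if, for every $c\in C\setminus\{\theta\}$, there is a finite-dimensional two-sided ideal $I$ of $\mathcal A$ with $cI\neq\{\theta\}$.*

**Proof.** Suppose that the condition holds. Each finite-dimensional ideal is a sum of ideals isomorphic to full matrix algebras. Let $(I_i)$ be all ideals of the latter kind, with units $e_i$ and traces $\tau_i$. The $e_i$ are pairwise orthogonal central projections.

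Let $K$ be admissible. The function $\varphi_K$ has a minimum $t_i>0$ on the compact set $\{c\in C\cap I_i:\tau_i(c)=1\}$. Since $\sum_{i\in J}e_ic\leqslant c$ for $c\in C$ and finite $J$,

$$g(c):=\sum_it_i\tau_i(e_ic)\leqslant f(c)\quad\text{for all }f\in K,\ c\in C .$$

By the condition, $g$ defines an element of $C^\sharp$. Proposition 3.1 gives (FB).

Conversely, suppose that $e\in C\setminus\{\theta\}$ annihilates every finite-dimensional ideal. We identify functionals on $\mathcal A$ with their normal extensions to the von Neumann algebra $\mathcal M=\mathcal A^{**}$. This identification preserves order. Fix a faithful state $p$ of $\mathcal A$. Let $(s_i)$ be the minimal central projections of $\mathcal M$ for which $s_i\mathcal M$ is finite-dimensional, and put

$$s=1-\sum_is_i,\qquad T=\{i: s_ie\ne\theta,\ p(s_i)>0\},\qquad h_i(x)=p((1-s_i)x).$$

We claim that $h_i\in C^\sharp$ for $i\in T$. Suppose that $h_i(c)=0$ for some $c\in C\setminus\{\theta\}$. If $b\in c\mathcal Ac$, then $b^*b$ is dominated by a multiple of $c$, so $p(b^*b)=p(s_ib^*b)$. As $p$ is faithful on $\mathcal A$, the map $b\mapsto s_ib$ is injective on $c\mathcal Ac$. Thus $c\mathcal Ac$ is a nonzero finite-dimensional $C^*$-algebra.

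Let $q$ be one of its minimal projections. Since $q\mathcal Aq\subset c\mathcal Ac$, we have $q\mathcal Aq=\mathbb Cq$, and hence $q\mathcal Mq=\mathbb Cq$. As $s_iq\neq\theta$, it follows that $s_iq=q$. So $I=\mathcal A\cap s_i\mathcal M$ is a nonzero finite-dimensional ideal of $\mathcal A$. Being weak* closed, it is also an ideal of $\mathcal M$. The matrix algebra $s_i\mathcal M$ is simple, so $s_i\in I$. This gives $s_ie=\theta$, contrary to $i\in T$, and proves the claim.

The algebra $s\mathcal M$ is a direct sum of an algebra without minimal projections and of infinite-dimensional type I factors. Each summand contains a unital abelian von Neumann subalgebra without minimal projections. Indeed, one can take a maximal abelian subalgebra in the first case, and a copy of $L^\infty[0,1]$ in the second. On the direct sum of these subalgebras, $p$ is a nonatomic measure. Hence, for each $k\geqslant 1$, we can write $s$ as a sum of orthogonal projections $q_{k1},\dots,q_{kk}$ with $p(q_{kj})=p(s)/k$. Put

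$$h_{kj}(x)=p\big((1-q_{kj})x(1-q_{kj})\big),$$

$$K=\{h_i:i\in T\}\cup\{h_{kj}+p/k:1\leqslant j\leqslant k\}.$$

The Cauchy–Schwarz inequality gives $\|h_{kj}-p\|\leqslant2/\sqrt k$. Also, $\sum_i\|h_i-p\|=\sum_ip(s_i)\leqslant1$. Thus every neighborhood of $p$ contains all but finitely many members of $K$. Since $K\subset C^\sharp$, it is admissible.

Let $g\in C^*$ satisfy $g\leqslant\varphi_K$ on $C$. Then $g(q_{kj})\leqslant p(q_{kj})/k$. Summing over $j$ and letting $k\to\infty$ gives $g(s)=0$. For $i\in T$ we have $g(s_i)\leqslant h_i(s_i)=0$. If $p(s_i)=0$, then $g(s_i)\leqslant h_{11}(s_i)+p(s_i)=0$. For all remaining indices, $s_ie=\theta$. By normality,

$$g(e)=g(se)+\sum_ig(s_ie)=0 .$$

So $g\notin C^\sharp$, and (FB) fails. $\square$

Theorems 3.4 and 3.5 settle the classical spaces.

**Corollary 3.4.** *Let $1\leqslant r\leqslant\infty$. The positive cones of $c_0$ and $\ell^r$ have property* (FB). *The positive cones of $L^r[0,1]$ and $\mathcal C[0,1]$ do not, and neither do those of the algebras of compact and of bounded operators on $\ell^2$.*

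**Remark 3.2.** When $Y$ is separable, the nonconvex counterexamples above can be realized with a smooth function of one real variable. Let $(a_n)$ be dense in the feasible cone of $(\mathrm P_K)$. Choose nonzero smooth functions $\beta_n\geqslant0$, supported in $(1/(n+1),1/n)$, such that the derivatives of $\beta_na_n$ of orders $0,\dots,n$ have norm at most $2^{-n}$. Then $F=\sum_n\beta_na_n$ is smooth, and $\operatorname{cone}(F([0,1]))$ is a dense subset of that feasible cone. By Propositions 2.1 and 2.2(i), the pair $(0,\theta)$ is globally proper efficient for the minimization of $F$ on $[0,1]$. It is Henig efficient for exactly the same bases as the pair $(\theta,\theta)$ of $(\mathrm P_K)$.

Theorems 3.2 and 3.3 settle the question of a fixed base for every closed convex pointed cone with a base in a Banach space. For flat bases that depend on the solution, Proposition 3.1 has the same generality, but we have an intrinsic description only for the three classes of cones treated above.
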